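# Training generalizable ternary deep neural nets of nearly minimal size

Claude

*Autonomous unpublished manuscript*

**MSC:** 62M45, 68Q32

**Keywords:** Deep learning; Quantized neural networks; Generalizability; Sparsity

## Abstract

We study quantized ReLU networks for data in $\mathbb R^d$ that random ReLU features separate with margin $v$. Hernandez et al. (2023) bounded the error of certain computable quantized solutions by $\widetilde O(d\,v^{-2}n^{-1/4})$ plus a term that grows with the grid spacing. We give a polynomial-time algorithm that returns a network with parameters in $\{-1,0,1\}$, of which only $O(v^{-2}\ln(n/\delta)\ln(2d/v))$ are nonzero. With probability $1-\delta$, its error is $O((v^{-2}+\ln(1/\delta))/n)$. Moreover, every network in the same architecture that is as sparse and fits the sample as well has error $\widetilde O(1/(v^2n))$, however it was trained. In high dimension, the error of our network is minimax optimal, and its size is optimal up to logarithms even among networks with real weights. The method extends to dot-product kernels. For the neural tangent kernel, the optimal size turns out to be $\widetilde\Theta(v^{-4})$.

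## 1. Introduction

Deep learning (DL) models are quantized so that they can be stored and evaluated on limited hardware. A theory of quantized training should therefore control the test error, the number of values a weight may take, and the number of weights.

Hernandez, Taslimi, Lee, Liu, and Pardalos (2023) developed such a theory for data separable by random ReLU features with margin $v$. Their guarantees are almost algorithm-independent: they cover bounded solutions whose training objective is no worse than that of a tractable initialization. For a fully quantized network of depth $L$ and width $K=\lceil n^{1/4}\rceil$, their Theorem 2.17 states an error of

$$\widetilde O\Big(\frac{d}{v^2n^{1/4}}\Big)+O(\varrho\,\Delta^2LKd),\tag{1.1}$$

where $\Delta$ is the grid spacing and $\varrho$ is a penalty parameter. Their Theorem 2.20 is the counterpart for real weights. To our knowledge, two questions remain open.

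- *Gap 1.* The optimal rate $1/(v^2n)$ is known for particular algorithms. Can it hold throughout a sublevel set that is reachable in polynomial time, at every grid spacing?
- *Gap 2.* The networks used to attain this rate have a dense first layer. How many weights does a margin assumption require, and does quantization increase that number?

This paper answers both questions up to logarithmic factors. We train a kernel classifier, sample a few of its monomials, and evaluate them with a ternary network. The network has $\widetilde O(v^{-2})$ nonzero parameters in total, which may be far fewer than $d$. At this size, counting parameters already gives the optimal rate up to logarithms, and this is the source of algorithm independence.

Sections 1.1 and 1.2 cover earlier work and notation. Section 2 states the results, and Section 3 concludes. The proofs are collected in the Appendix.

### 1.1. Related works on quantized DL and margin bounds

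The separability condition comes from Cao and Gu (2019). Under a neural tangent margin $v$, Ji and Telgarsky (2020) obtained the rate $\widetilde O(1/(v^2n))$ for stochastic gradient descent on shallow networks of width $\widetilde O(v^{-8})$. Munteanu, Omlor, Song, and Woodruff (2022) reduced the width needed for training to $\widetilde O(v^{-2})$, which amounts to $\widetilde O(dv^{-2})$ real weights. Li, Lei, Guo, and Ying (2025) proved the rate $\widetilde O(L^6/(v^2n))$ for gradient descent on wide deep networks. Among quantized models, Ying (2026) obtained an expected error of $O(1/(v^2n))$ for straight-through training with binary activations, on linearly separable data.

For kernel classifiers, the optimal rate without logarithms is known. The bound on our intermediate classifier is the stable compression argument of Bousquet, Hanneke, Moran, and Zhivotovskiy (2020), applied to the perceptron as in Hanneke and Kontorovich (2021). We claim no novelty for that step.

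Our sampling scheme also has predecessors. Clarkson, Hazan, and Woodruff (2012) estimate inner products and polynomial kernels by drawing coordinates in proportion to their squares. Tang (2019) combines such sampling with a median of means. Kar and Karnick (2012) draw the degree of a dot-product kernel at random. Closest in purpose are the data-independent features of Daniely, Frostig, Gupta, and Singer (2017), which are short products whose expected length is a derivative of the kernel. Those authors show that bounded features for the inner product on the sphere must have magnitude at least $\sqrt{d/2}$. We avoid such a loss by sampling from the coefficients of the trained predictor.

For arithmetic inside the network we use the multiplication device of Yarotsky (2017), which Ding, Liu, Xiong, and Shi (2019) adapted to quantized weights. Arora, Ge, Neyshabur, and Zhang (2018) earlier used randomized compression to prove generalization. Our contributions are the nearly dimension-free size bound, its attainment in polynomial time, the resulting algorithm-independent rate, and the lower bounds on size.

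### 1.2. Notation and network architecture

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_0$ for its number of nonzero entries. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of logarithms of the parameters, including $d$.

The pair $(\mathbf x,y)$ satisfies $\mathbf x\in\mathbb R^d$, $\|\mathbf x\|=1$ and $y\in\{-1,1\}$. The sample consists of $n\ge2$ independent copies $(\mathbf x_i,y_i)$. With $\sigma(t)=\max\{t,0\}$, we use the architecture of Hernandez et al. (2023):

$$
\begin{aligned}
F(\mathbf x,\mathbf W)&=\mathbf w_{0,L}^\top\mathbf x+\sum_{\ell=1}^{L-1}\mathbf w_{\ell,L}^\top\mathbf z_\ell,\qquad
\mathbf z_1=\sigma(\mathbf W_{0,1}^\top\mathbf x+\mathbf b_1),\\
\mathbf z_\ell&=\sigma(\mathbf W_\ell^\top\mathbf z_{\ell-1}+\mathbf W_{0,\ell}^\top\mathbf x+\mathbf b_\ell),\qquad 2\le\ell\le L-1.
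\end{aligned}\tag{1.2}
$$

Each hidden layer has $K$ neurons, and $\mathbf W\in\mathbb R^p$ collects all weights and biases, so $p=O(LK(K+d))$. Because of the skip connections, a network embeds into any wider and deeper architecture by padding with zeros.

The *size* of a network is $\|\mathbf W\|_0$. It is *fully quantized* if all entries of $\mathbf W$ lie in $\mathbb S_\Delta=\Delta\mathbb Z$, and *ternary* if they lie in $\{-1,0,1\}$. Activations are real numbers. The training loss and the error are

$$\mathcal L_n(\mathbf W)=\frac1n\sum_{i=1}^n\ln\big(1+e^{-y_iF(\mathbf x_i,\mathbf W)}\big),\qquad
\mathcal E(\mathbf W)=\mathbb P\big(yF(\mathbf x,\mathbf W)\le0\big).$$

Running times count real arithmetic operations, square roots, roundings and draws from explicitly listed finite distributions.

## 2. Main results

The main results are Theorems 2.5 and 2.7. Corollary 2.8 is the direct improvement of (1.1), and Section 2.4 establishes optimality.

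### 2.1. The data generation process

The first condition is Assumption 2.7 of Hernandez et al. (2023). Throughout, $v\in(0,1]$.

**Assumption 2.1.** There is a measurable function $C_g$ with $\sup|C_g|\le1$ such that $g(\mathbf x)=\mathbb E_{\mathbf u\sim N(0,I_d)}[C_g(\mathbf u)\sigma(\mathbf u^\top\mathbf x)]$ satisfies $y\,g(\mathbf x)\ge v$ almost surely.

We work under a more general condition. Fix a kernel $\kappa(t)=\sum_{k\ge0}a_kt^k$ with $a_k\ge0$ and $\sum_ka_k\le1$.

**Assumption 2.2.** There are $\beta\in[-1,1]$ and tensors $A_k\in(\mathbb R^d)^{\otimes k}$ with $\sum_k\|A_k\|^2\le1$ such that, almost surely,

$$y\Big(\beta+\sum_{k\ge0}\sqrt{a_k}\,\langle A_k,\mathbf x^{\otimes k}\rangle\Big)\ge v.$$

These series form the unit ball of the reproducing kernel Hilbert space of $\kappa(\mathbf x^\top\mathbf x')$. Our bounds involve the quantities

$$D=\min\Big\{D'\ge1:\sum_{k>D'}a_k\le\frac{v^2}4\Big\},\qquad
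M=1+\frac1{v^2}\sum_ka_k\min\{k,D\},\qquad
\Lambda=\ln\frac{2dM}{v}.\tag{2.1}$$

If $D\ge2$, then $\sum_{k\ge D}a_k>v^2/4$. Hence $D\le4M$ in all cases.

**Remark 2.3.** Let $\kappa_0(t)=\frac12+\frac1\pi\arcsin t$.

1. The kernel $\kappa_{\rm RF}(t)=\frac1\pi+\int_0^t\kappa_0$ satisfies $\kappa_{\rm RF}(\mathbf x^\top\mathbf x')=2\,\mathbb E[\sigma(\mathbf u^\top\mathbf x)\sigma(\mathbf u^\top\mathbf x')]$ (Cho & Saul, 2009). The function $g$ therefore has norm at most $2^{-1/2}$ in its Hilbert space, and Assumption 2.1 implies Assumption 2.2. Since $\sum_kka_k=\kappa_0(1)=1$, we have $M\le2v^{-2}$.
2. The normalized neural tangent kernel of a two-layer ReLU network is $\kappa_{\rm NT}(t)=\frac12(t\kappa_0(t)+\kappa_{\rm RF}(t))$. By the series for $\arcsin$, its coefficients are of order $k^{-3/2}$ for even $k\ge2$ and vanish for odd $k\ge3$. Both $D$ and $M$ are then of order $v^{-4}$.

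For both kernels $a_0$ is a positive constant, so allowing the intercept $\beta$ changes the margin by at most a constant factor.

### 2.2. Generalizability of computable quantized solutions

#### 2.2.1. Initialization

Put $R=12/v$. We call a polynomial $h$ *admissible* if

$$h(\mathbf x)=h_0+\sum_{k=1}^D\sqrt{a_k}\,\langle T_k,\mathbf x^{\otimes k}\rangle,\qquad|h_0|\le2R,\qquad\sum_{k=1}^D\|T_k\|^2\le R^2.\tag{2.2}$$

The first algorithm fits an admissible polynomial. It uses the features $\psi(\mathbf x)=\big(1,(\sqrt{a_k}\,\mathbf x^{\otimes k})_{0\le k\le D}\big)$, through their inner products only.

> **Algorithm 1.** A margin perceptron
>
> **Step 1.** Set $\mathbf w=0$.
>
> **Step 2.** While some $i$ has $y_i\langle\mathbf w,\psi(\mathbf x_i)\rangle<1$, take the smallest such $i$ and add $y_i\psi(\mathbf x_i)$ to $\mathbf w$.
>
> **Step 3.** Return $h=\langle\mathbf w,\psi(\cdot)\rangle$.

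The second algorithm converts an admissible $h$ into a network, given a tolerance $\eta\in(0,1/2]$. Let $m=\lceil2^{16}M\rceil$ and $G=\lceil8\ln(1/\eta)\rceil$. Let $B$ be the least power of two with $B\ge512m$, and put $\xi=1/B$.

> **Algorithm 2.** Quantization by monomial sampling
>
> **Step 1.** Draw $G$ groups of $m$ monomials, all independently, as follows.
>
> - Choose the degree $k\in\{1,\dots,D\}$ with probability $\pi_k=\|T_k\|^2/(kR^2)$. With the remaining probability, set $k=0$ and $\lambda=0$, giving the zero monomial.
> - If $k\ge1$, choose $\mathbf j=(j_1,\dots,j_k)$ with probability $T_k(\mathbf j)^2/\|T_k\|^2$. Let $q_t$ be the conditional probability of the chosen $j_t$ given $k,j_1,\dots,j_{t-1}$.
> - Put $c_t=q_t^{-1/2}$ and $\lambda=\operatorname{sign}(T_k(\mathbf j))\sqrt{a_k}\,\|T_k\|/\pi_k$. The monomial is $X(\mathbf x)=\lambda\prod_{t=1}^kc_tx_{j_t}$.
>
> **Step 2.** Discard a group if its degrees sum to more than $32m$, or if it contains some $|\lambda|>m$ or some $c_t>B\sqrt d$.
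>
> **Step 3.** For each remaining group, form an approximation $\widehat Y$ of $Y=h_0+\frac1m\sum X$. To do so, round $h_0$, each $c_t$ and each $\lambda/m$ toward zero to a multiple of $\xi$. Evaluate each product along a balanced binary tree with the approximate multiplication (A.3).
>
> **Step 4.** Let $f=\sum\chi(\widehat Y)$, summed over the remaining groups, where $\chi(t)=\sigma(2t+1)-\sigma(2t-1)-1$. Return the ternary network of Appendix A.1, which computes $2^Hf$ for an integer $H$ with $2^H\ge\ln(1/\eta)$.

#### 2.2.2. Size and error of the quantized network

**Theorem 2.4.** *For every admissible $h$ and $\eta\in(0,1/2]$, Algorithm 2 returns a ternary network of the form (1.2) with*

$$\|\mathbf W\|_0\le CM\Lambda\ln\frac1\eta,\qquad K\le CM\ln\frac1\eta,\qquad L\le C\Big(\Lambda\ln(2D)+\ln\ln\frac8\eta\Big).\tag{2.3}$$

*For each fixed $(\mathbf x,y)$ with $y\,h(\mathbf x)\ge1$,*

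$$\mathbb P_{\mathbf W}\big(yF(\mathbf x,\mathbf W)\ge\ln(1/\eta)\big)\ge1-\eta.\tag{2.4}$$

*Moreover, $F(\cdot,\alpha\mathbf W)=\alpha^{H+2}F(\cdot,\mathbf W)$ for all $\alpha>0$. If the first layer may have arbitrary integer weights, the same conclusions hold with $\ln(2M/v)$ in place of $\Lambda$.*

Given $\delta\in(0,1/2)$, run Algorithm 1 and then Algorithm 2 with $\eta=\delta/(3n)$. Call the result $\mathbf W^{\rm ter}$. For a grid spacing $\Delta>0$, define

$$\alpha=\Delta\lceil1/\Delta\rceil,\qquad\mathbf W^{\rm init}=\alpha\mathbf W^{\rm ter}\in\mathbb S_\Delta^p.$$

**Theorem 2.5.** *Suppose that Assumption 2.2 holds. Then $\mathbf W^{\rm ter}$ is computed in time polynomial in $n,d,M,1/v$ and $\ln(1/\delta)$, and its size is at most $CM\Lambda\ln(n/\delta)$. With probability at least $1-\delta$, for every $\Delta>0$,*

$$\mathcal L_n(\mathbf W^{\rm init})\le\frac1n,\qquad
\mathcal E(\mathbf W^{\rm init})=\mathcal E(\mathbf W^{\rm ter})\le C\,\frac{v^{-2}+\ln(1/\delta)}{n}.\tag{2.5}$$

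*Under Assumption 2.1, the size is at most $Cv^{-2}\ln(n/\delta)\ln(2d/v)$.*

**Remark 2.6.** The grid spacing does not enter (2.5). If the first layer may use the whole grid $\mathbb S_\Delta$, the last sentence of Theorem 2.4 also removes $d$ from the size bound.

### 2.3. Almost-algorithm-independent generalizability

We now allow arbitrary training after the initialization. Fix in advance a width $K$ and a depth $L$ no smaller than the bounds in (2.3) with $\eta=\delta/(3n)$. Let $\mathcal P\ge0$ be any penalty that vanishes on $\mathbb S_\Delta^p$. Examples are $\mathcal P=0$ and the minimax concave quantization penalty used by Hernandez et al. (2023).

**Theorem 2.7.** *Suppose that Assumption 2.2 holds. With probability at least $1-2\delta$, the following holds simultaneously for all $\Gamma\ge0$ and $\mathbf W\in\mathbb R^p$. If*

$$\mathcal L_n(\mathbf W)+\mathcal P(\mathbf W)\le\mathcal L_n(\mathbf W^{\rm init})+\mathcal P(\mathbf W^{\rm init})+\Gamma,\tag{2.6}$$

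*then*

$$\mathcal E(\mathbf W)\le3\Gamma+C\,\frac{\|\mathbf W\|_0\,L\ln n\ln p+\ln(1/\delta)}{n}.\tag{2.7}$$

*For $\mathbf W\in\{-\alpha,0,\alpha\}^p$, the factor $L\ln n$ can be omitted.*

**Corollary 2.8.** *Suppose that Assumption 2.1 holds, and take the smallest $K$ and $L$ allowed above. With probability at least $1-2\delta$, every $\mathbf W$ satisfying (2.6) with $\Gamma=0$ obeys*

$$\mathcal E(\mathbf W)\le
\begin{cases}
\widetilde O\big(\frac1{v^2n}\big)&\text{if }\|\mathbf W\|_0\le\|\mathbf W^{\rm init}\|_0,\\[4pt]
\widetilde O\big(\frac{d+v^{-2}}{v^2n}\big)&\text{with no restriction on }\|\mathbf W\|_0.
\end{cases}\tag{2.8}$$

**Remark 2.9.** We compare (2.8) with (1.1).

1. The first line improves $n^{-1/4}$ to $n^{-1}$, makes the dependence on $d$ polylogarithmic, and removes the term in $\Delta$. It needs no norm bound, curvature bound or second-order condition. It covers, for instance, every descent method run on the support of $\mathbf W^{\rm init}$.
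2. The second line covers the entire sublevel set. Whenever $d\,v^{-2}n^{-1/4}\le1$, it is smaller than that quantity by a factor of at least $\sqrt n$, up to logarithms.
3. Without sparsity, a factor $d$ is unavoidable. Let $2\le d\le n$ and $y\equiv1$, so that Assumption 2.1 holds with $C_g\equiv1$ and $v=(2\pi)^{-1/2}$. Give each of the basis vectors $\mathbf e_2,\dots,\mathbf e_d$ mass $1/(2n)$, and give $\mathbf e_1$ the rest. Consider the linear network with weight $t$ on the observed coordinates and $-t$ on the others. For large $t\in\mathbb S_\Delta$ it satisfies (2.6) with $\Gamma=0$. Its expected error is at least $\frac{d-1}{2n}(1-\frac1{2n})^n\ge\frac{d-1}{4n}$.
4. Our initialization differs from that of Hernandez et al. It takes $v$ as an input and needs polylogarithmic depth, whereas theirs allows any $L\ge3$.

### 2.4. Optimality of the size and the error

A network of size $s$ depends on at most $s$ input coordinates. The next theorem therefore bounds the size from below for all weights, depths and activation functions.

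**Theorem 2.10.** *Let $\epsilon\in(0,1/16]$. In each case below there is a distribution under which every function $f$ with $\mathbb P(yf(\mathbf x)\le0)\le\epsilon$ depends on at least $s$ coordinates.*

*(a) If $v\le1/12$ and $d\ge Cv^{-2}\ln(1/\epsilon)$, the distribution satisfies Assumption 2.1, and $s=c\,v^{-2}\ln(1/\epsilon)$.*

*(b) If $\kappa$ and $v$ are such that $M>4$, and $d\ge CM\ln(1/\epsilon)$, the distribution satisfies Assumption 2.2 with margin $v/64$, and*

$$s=c\max\Big\{D,\frac M{\log_2(2D)}\Big\}\ln\frac1\epsilon.$$

For a class of distributions, let $S_{\rm real}$ be the least $s$ such that each member admits a network of size at most $s$ and error at most $\epsilon$. Define $S_\Delta$ and $S_{\rm ter}$ in the same way for fully quantized and ternary networks.

**Corollary 2.11.** *Let $q=2$ for the class given by Assumption 2.1, and $q=4$ for the class given by Assumption 2.2 with $\kappa=\kappa_{\rm NT}$. If $v\le c$, $\epsilon\le1/16$ and $d\ge Cv^{-q}\ln(1/\epsilon)$, then for every $\Delta>0$,*

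$$c\,v^{-q}\ln\frac1\epsilon\le S_{\rm real}\le S_\Delta\le Cv^{-q}\ln\frac1\epsilon\,\ln\frac1v,\qquad
S_{\rm real}\le S_{\rm ter}\le Cv^{-q}\ln\frac1\epsilon\,\ln d.$$

**Remark 2.12.**

1. The order of (2.5) is optimal for $v\le1/12$ and $d\ge v^{-2}$, by a classical argument. By (A.6), every labeling of $N=\lfloor1/(2\pi v^2)\rfloor$ basis vectors satisfies Assumption 2.1. Learning all labelings of $N$ points under all distributions, to error $\epsilon\le1/8$ with failure probability $\delta\le1/100$, requires $\Omega((N+\ln(1/\delta))/\epsilon)$ examples (Ehrenfeucht, Haussler, Kearns, & Valiant, 1989).
2. Under a neural tangent margin, $O(v^{-2})$ examples suffice for error $1/16$. Yet in the worst case, every network with that error has $\Omega(v^{-4})$ nonzero weights.

## 3. Conclusions

Under separability by random ReLU features, a ternary network can be trained in polynomial time to optimal error with nearly minimal size. All equally sparse solutions in its sublevel set share that rate up to logarithms. For both ReLU kernels considered, restricting the weights to three values increases the worst-case size by at most a factor $O(\ln d)$.

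We do not know whether this factor is necessary. The constants in our construction are large, and we make no claim about its empirical performance.

## Appendix

### A.1. Proof of Theorem 2.4

**Proof.** Steps 1 and 2 analyze the sampling and set up the arithmetic. Step 3 proves correctness, and Step 4 counts the parameters.

**Step 1: moments of one monomial.** Fix a unit vector $\mathbf x$, and put $r_t=c_tx_{j_t}$. Given $k,j_1,\dots,j_{t-1}$, the mean of $r_t^2$ is the sum of $x_j^2$ over the indices $j$ of positive conditional probability. This is at most one. Conditioning successively from the last index to the first, we obtain for every fixed $U\subseteq\{1,\dots,k\}$

$$\mathbb E\Big[\prod_{t\in U}r_t^2\,\Big|\,k\Big]\le1,\qquad
\mathbb E\Big[\prod_{t\in U}|r_t|\,\Big|\,k\Big]\le1.\tag{A.1}$$

Since $\prod_tc_t=\|T_k\|/|T_k(\mathbf j)|$, summing over $k$ and $\mathbf j$ gives $\mathbb EX=h(\mathbf x)-h_0$. The value $|\lambda|$ depends only on $k$. By (2.2) and (A.1),

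$$\mathbb Ek=\sum_k\frac{\|T_k\|^2}{R^2}\le1,\qquad
\mathbb EX^2\le\mathbb E\lambda^2\le R^2\sum_{k\le D}ka_k\le144M\le\frac m{256}.\tag{A.2}$$

**Step 2: arithmetic with ternary weights.** A *program* of length $H$ is a sequence of lists of functions of $\mathbf x$, numbered $0,\dots,H$. List $0$ consists of input coordinates and constants $1$, with repetitions allowed. Every entry of a later list is one of

$$u,\qquad-u,\qquad u/2,\qquad\sigma(u),\qquad u+u',$$

where $u$ and $u'$ occupy different positions of the preceding list. The last list has a single entry $f$. The *cost* of the program is its total number of entries.

We convert a program into a ternary network. Represent each entry $u$ of list $t$ by four neurons in hidden layer $t+1$: two copies of $\sigma(2^tu)$ and two copies of $\sigma(-2^tu)$. For $t=0$, each neuron needs one weight or bias equal to $\pm1$.

For the inductive step, signed sums of these four neurons give $\pm2^{t+1}u$, $\pm2^{t+1}(u/2)$ and $\pm2^{t+1}\sigma(u)$. A signed sum of eight neurons gives $\pm2^{t+1}(u+u')$. Each neuron thus needs at most eight incoming weights, all equal to $\pm1$. The output is $\sigma(2^Hf)-\sigma(-2^Hf)=2^Hf$.

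The size of this network is at most a constant times the cost, and its width is four times the length of the longest list. Only the first layer has biases or input connections, and only layer $H+1$ feeds the output. Multiplying all parameters by $\alpha>0$ therefore multiplies the output by $\alpha^{H+2}$.

We need two subroutines, each with lists of bounded length.

*Multiplication by a constant.* For an integer $N$, the map $u\mapsto(N/B)u$ takes $O(\ln(2+|N|)+\ln B)$ steps. Double and add along the binary expansion of $|N|$, fix the sign, and halve $\log_2B$ times.

*Multiplication of two entries.* Let $\tau(t)=2\sigma(t)-4\sigma(t-\frac12)$, and let $\tau^i$ be its $i$-th iterate. On $[0,1]$, the function $s_r(t)=t-\sum_{i=1}^r4^{-i}\tau^i(t)$ is the piecewise linear interpolant of $t^2$ at the multiples of $2^{-r}$. Hence $0\le s_r(t)-t^2\le4^{-r-1}$ (Yarotsky, 2017, proof of Proposition 2). Take $r=2\log_2B$ and define

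$$\operatorname{mult}(u,u')=B^2\Big[s_r\Big(\frac{|u+u'|}{2B}\Big)-s_r\Big(\frac{|u-u'|}{2B}\Big)\Big].\tag{A.3}$$

If $|u|,|u'|\le B$, then $|\operatorname{mult}(u,u')-uu'|\le\xi$. The recursion $e_0=t$, $e_i=4e_{i-1}-\tau^i(t)$ gives $e_r=4^rs_r(t)$ while retaining only $e_i$, $\tau^i(t)$ and the constant $1$. Since $|u|=\sigma(u)+\sigma(-u)$, the function (A.3) takes $O(\ln B)$ steps.

**Step 3: correctness.** Consider a monomial of degree $k\ge1$. Its tree is formed in rounds: adjacent partial products are paired, and an unpaired one is carried forward. The tree has $2k-1$ nodes. At a node $\nu$, let $P_\nu$ be the exact product of the $r_t$ below it, and let $\widehat P_\nu$ be the computed value.

Define majorants by $\overline P_t=|r_t|+\xi$ at the leaves, and by $\overline P_\nu=\overline P_{\nu'}\overline P_{\nu''}+\xi$ at a node with children $\nu',\nu''$. We claim that if all majorants are at most $B$, then

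$$|\widehat P_\nu-P_\nu|\le\overline P_\nu-|P_\nu|\quad\text{for all }\nu.\tag{A.4}$$

At a leaf, this follows from $|x_j|\le1$. If (A.4) holds at both children, their computed values are at most $B$ in absolute value. The error at the parent is then at most $\overline P_{\nu'}\overline P_{\nu''}-|P_{\nu'}P_{\nu''}|+\xi$, which proves the claim.

Both $\overline P_\nu$ and $\overline P_\nu-|P_\nu|$ are multilinear polynomials in the $|r_t|$ with nonnegative coefficients. By (A.1), their conditional means are at most their values at $|r_1|=\dots=|r_k|=1$. At that point, induction gives $\overline P_\nu\le(1+\xi)^{2k-1}\le1+4k\xi\le2$, where we used $k\le D\le m$. Consequently,

$$\mathbb E[\overline P_\nu\mid k]\le2,\qquad\mathbb E\big[\overline P_\nu-|P_\nu|\,\big|\,k\big]\le4k\xi.\tag{A.5}$$

Now consider one group, with all expectations taken before any discarding. Put

$$Z=\xi+\sum\big(\overline P-|P|+\xi|P|\big),$$

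where the sum runs over the roots of its monomials of positive degree. If the group is retained and all its majorants are at most $B$, then (A.4) and $|\lambda/m|\le1$ give $|\widehat Y-Y|\le Z$. By (A.1), (A.2) and (A.5), $\mathbb EZ\le6m\xi$.

Given the past, each event $c_t>B\sqrt d$ has probability at most $d\cdot(B^2d)^{-1}=B^{-2}$. The inequalities of Markov and Chebyshev, with union bounds, now give the following.

| Event | Probability at most |
|---|---|
| The degrees sum to more than $32m$ | $1/32$ |
| Some $\lvert\lambda\rvert>m$ | $\mathbb E\lambda^2/m\le1/256$ |
| Some $c_t>B\sqrt d$ | $m/B^2\le1/512$ |
| Some $\overline P_\nu>B$ | $4m/B\le1/128$ |
| $Z>1/4$ | $24m\xi\le3/64$ |
| $\lvert Y-h(\mathbf x)\rvert>1/4$ | $16\,\mathbb EX^2/m\le1/16$ |

These bounds sum to $79/512<1/4$. Call the group *good* if none of the events occurs. A good group is retained and satisfies $|\widehat Y-h(\mathbf x)|\le1/2$.

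Suppose that $y\,h(\mathbf x)\ge1$. Each good group contributes $1$ to $yf(\mathbf x)$, and each other group contributes at least $-1$. By Hoeffding's inequality, more than half of the groups are good except with probability $e^{-G/8}\le\eta$. In that case $yf(\mathbf x)\ge1$, which gives (2.4).

**Step 4: cost.** Each retained group carries a constant $1$ and an accumulator. In round $0$, it sets the accumulator to the rounded $h_0$ and computes its at most $32m$ leaves. In round $i=1,\dots,\lceil\log_2D\rceil$, it computes the next level of the product trees.

Only monomials with $k>2^{i-1}$ take part in round $i\ge1$. Each enters with $\lceil k/2^{i-1}\rceil\le4k2^{-i}$ partial products, for a total of at most $128m2^{-i}$.

At the end of every round, including round $0$, the completed products are multiplied by their rounded coefficients. They are then added to the accumulator along a binary tree and dropped from the list.

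All constants involved are at most $\max\{B\sqrt d,2R\}$ in absolute value. By Step 2, round $i$ takes $O(\Lambda)$ steps on lists of length $O(1+m2^{-i})$. Padding with copy steps synchronizes the subroutines and the groups within these bounds. A group therefore costs $O(\Lambda(m+\ln(2D)))=O(\Lambda M)$.

Applying $\chi$ and summing over the groups takes $O(\ln G)$ steps and costs $O(G)$. Copying the final entry $O(\ln G)$ more times ensures $2^H\ge\ln(1/\eta)$. This proves (2.3).

The dimension entered this count only through the multiplications by the rounded constants $\widehat c_t$. With integer weights in the first layer, list $0$ can contain $(B\widehat c_t)x_{j_t}$ directly, and $\log_2B$ halvings produce the leaves. Every round then takes $O(\ln(2M/v))$ steps. □

### A.2. Proof of Theorem 2.5

**Proof.** We first analyze $h$, then pass to the network, and finally bound the running time.

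**Step 1: termination.** Let $\mathbf w^*=(\beta,(A_k)_{k\le D})$. Then $\|\mathbf w^*\|^2\le2$ and $\|\psi(\mathbf x)\|^2\le2$. By Cauchy–Schwarz and (2.1), the omitted degrees contribute at most $v/2$ in absolute value. Thus $y\langle\mathbf w^*,\psi(\mathbf x)\rangle\ge v/2$ almost surely.

An update increases $\|\mathbf w\|^2$ by at most $4$ and $\langle\mathbf w,\mathbf w^*\rangle$ by at least $v/2$. After $t$ updates, $tv/2\le2\sqrt{2t}$. Hence $t\le32/v^2$ and $\|\mathbf w\|\le R$. It follows that $h$ is admissible.

**Step 2: stable compression.** Let $N=\lceil32/v^2\rceil$. We show that, with probability at least $1-\delta/3$,

$$\mathbb P\big(y\,h(\mathbf x)<1\big)\le\epsilon_0:=\frac{4\,(N\ln4+\ln(3/\delta))}n.$$

This is trivial if $n<2N$. Otherwise, partition the indices into $2N$ fixed blocks, each of size at least $n/(4N)$. For a set $J$ of $N$ blocks, let $h_J$ be the output of Algorithm 1 on those examples, in their original order.

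Some $J$ contains every index at which the full run updates. For this $J$, induction shows that the two runs select the same index at each step and stop together. So $h=h_J$, and $h_J$ has margin at least one on all examples outside $J$.

For a fixed $J$, there are at least $n/4$ such examples, and they are independent of $h_J$. The probability that they all have margin at least one while $\mathbb P(y\,h_J(\mathbf x)<1)>\epsilon_0$ is at most $e^{-\epsilon_0n/4}$. A union bound over the at most $4^N$ sets $J$ proves the claim.

**Step 3: passing to the network.** Condition on the sample. By (2.4), with probability at least $1-n\eta=1-\delta/3$, every training example has $y_iF(\mathbf x_i,\mathbf W^{\rm ter})\ge\ln(1/\eta)$. The training loss is then at most $\eta\le1/n$.

By (2.4) and Fubini's theorem, the set $\{y\,h(\mathbf x)\ge1,\ yF(\mathbf x,\mathbf W^{\rm ter})\le0\}$ has expected mass at most $\eta$. Its mass exceeds $1/n$ with probability at most $\delta/3$.

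On the intersection of the three good events, $\mathcal E(\mathbf W^{\rm ter})\le\epsilon_0+1/n$. Scaling by $\alpha\ge1$ preserves all signs and does not decrease the training margins. This proves (2.5). The size bounds follow from (2.3) and Remark 2.3.

**Step 4: running time.** Algorithm 1 needs only the values $1+\sum_{k\le D}a_k(\mathbf x_i^\top\mathbf x_{i'})^k$. It returns integers $\omega_i$ such that $T_k=\sqrt{a_k}\sum_i\omega_i\mathbf x_i^{\otimes k}$. For every prefix $(j_1,\dots,j_t)$ with $0\le t\le k$,

$$\sum_{j_{t+1},\dots,j_k}T_k(\mathbf j)^2=a_k\sum_{i,i'}\omega_i\omega_{i'}(\mathbf x_i^\top\mathbf x_{i'})^{k-t}\prod_{l=1}^tx_{i,j_l}x_{i',j_l}.$$

This identity yields $\|T_k\|$ and all conditional probabilities in polynomial time. The indices can thus be drawn one at a time, without forming any tensor. Since $D\le4M$, the total time is polynomial as stated. □

### A.3. Proofs of Theorem 2.7 and Corollary 2.8

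**Proof.** We use two published results.

- For a ReLU network on a fixed directed acyclic graph with $s$ parameters and at most $L$ layers, the sets $\{F>0\}$ have VC dimension $O(sL\ln(2s))$. Connections may skip layers (Bartlett, Harvey, Liaw, & Mehrabian, 2019).
- Let a class of events have growth function $\Pi$, and put $u=(\ln\Pi(2n)+\ln(4/\delta'))/n$. With probability at least $1-\delta'$, every event $E$ in the class satisfies $\mathbb P(E)-\mathbb P_n(E)\le2\sqrt{u\,\mathbb P(E)}$, where $\mathbb P_n$ is the empirical measure (Boucheron, Bousquet, & Lugosi, 2005, Theorem 5.1). In particular, $\mathbb P(E)\le2\mathbb P_n(E)+4u$.

Fix a set of $s\ge1$ parameter positions, and consider the networks supported on it. These positions involve at most $2s$ hidden neurons. After the other neurons are deleted, the networks lie on a fixed graph with $O(s)$ parameters. The sets $\{F>0\}$ therefore have VC dimension $V=O(sL\ln p)$.

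The sets $\{F<0\}$ form the same family, by negation of the output weights. Treating the two labels separately, Sauer's lemma gives $\Pi(2n)\le(2n+1)^{2V}$ for the events $\{yF\le0\}$. For parameters in $\{-\alpha,0,\alpha\}$, we have $\Pi(2n)\le3^s$ instead.

Apply the second result to each of these two classes with $\delta'=\frac\delta2(2p)^{-s}$. There are at most $p^s$ supports of size $s$, so the total failure probability over all supports is at most $\delta$.

Since $\mathbb 1(z\le0)\le\ln(1+e^{-z})/\ln2$ and $2/\ln2<3$, we obtain for all $\mathbf W$

$$\mathcal E(\mathbf W)\le3\mathcal L_n(\mathbf W)+C\,\frac{\|\mathbf W\|_0L\ln n\ln p+\ln(1/\delta)}n.$$

The factor $L\ln n$ is absent in the three-valued case, and the inequality is trivial for $\mathbf W=0$.

Finally, $\mathcal P(\mathbf W^{\rm init})=0$ and $\mathcal P\ge0$. On the event of Theorem 2.5, condition (2.6) thus implies $\mathcal L_n(\mathbf W)\le1/n+\Gamma$. This proves (2.7).

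Under Assumption 2.1 we have $M\le2v^{-2}$. Then $L$ is polylogarithmic, both $K$ and $\|\mathbf W^{\rm init}\|_0$ are $\widetilde O(v^{-2})$, and $p=\widetilde O(v^{-2}(d+v^{-2}))$. Substitution into (2.7) gives (2.8). □

### A.4. Proof of Theorem 2.10

**Proof.** Step 1 reduces the claim to distinguishing two biased coins. The later steps choose the coins.

**Step 1: a testing bound.** For $\mathbf x\in\{\pm d^{-1/2}\}^d$, let $\theta(\mathbf x)$ be the fraction of negative coordinates. With $\mathbf a=d^{-1/2}(1,\dots,1)$, we have $\mathbf a^\top\mathbf x=1-2\theta(\mathbf x)$.

Let $\mu_\pm$ be the product measures under which each coordinate is negative with probability $p_\pm$. Suppose that $I_\pm$ are intervals with $\mu_\pm(\theta\notin I_\pm)\le\epsilon$. Define the data by drawing $y$ uniformly, and then drawing $\mathbf x$ from $\mu_y$ conditioned on $\theta\in I_y$.

Let $\mathsf K$ be the Kullback–Leibler divergence of $\mathrm{Bernoulli}(p_+)$ from $\mathrm{Bernoulli}(p_-)$. It is at most $(p_+-p_-)^2/(p_-(1-p_-))$.

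By the Bretagnolle–Huber inequality, the two error probabilities of any test between measures at divergence $\mathsf K'$ sum to at least $\frac12e^{-\mathsf K'}$ (Tsybakov, 2009, Lemma 2.6). A function of $s$ coordinates therefore has average error at least $\frac14e^{-s\mathsf K}$ under $\mu_\pm$. Conditioning reduces this by at most $\epsilon$. So an error of at most $\epsilon$ forces

$$s\ge\frac1{\mathsf K}\ln\frac1{8\epsilon}\ge\frac1{4\mathsf K}\ln\frac1\epsilon.$$

**Step 2: part (a).** For any unit vector $\mathbf w$, the identity $\sigma(z)=(z+|z|)/2$ and Gaussian symmetry give

$$\mathbb E\big[\operatorname{sign}(\mathbf u^\top\mathbf w)\,\sigma(\mathbf u^\top\mathbf x)\big]=\frac{\mathbf w^\top\mathbf x}{\sqrt{2\pi}}.\tag{A.6}$$

Take $p_\pm=\frac12\mp3v$, and let $I_\pm$ have center $p_\pm$ and radius $3v/2$. Then $y\,\mathbf a^\top\mathbf x\ge3v$, so Assumption 2.1 holds by (A.6). Hoeffding's inequality gives $\mu_\pm(\theta\notin I_\pm)\le2e^{-9dv^2/2}\le\epsilon$. Since $\mathsf K\le192v^2$, Step 1 proves (a).

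**Step 3: choosing a scale for part (b).** For each power of two $l\le D$, including $l=1$, let $E_l=\sum_{l\le k<2l}a_k$. Put

$$Q=\max\Big\{D,\ \max_l\frac{lE_l}{v^2}\Big\}.$$

By (2.1), $Q\le4M$ and

$$M\le1+\frac D4+\sum_l\frac{2lE_l}{v^2}\le4Q\log_2(2D).$$

It thus suffices to construct an instance of Step 1 with $\mathsf K\le1/(2Q)$ and margin $v/64$. As $M>4$, we have $Q>1$. So either $Q>D$ or $Q=D\ge2$.

For a set $J$ of degrees with mass $E=\sum_{k\in J}a_k>0$, define

$$\varphi(\theta)=E^{-1/2}\sum_{k\in J}a_k(1-2\theta)^k.$$

The function $\varphi(\theta(\mathbf x))$ is the series in Assumption 2.2 with $A_k=\sqrt{a_k/E}\,\mathbf a^{\otimes k}$ for $k\in J$, and $A_k=0$ otherwise. We have $\sum_k\|A_k\|^2=1$ and $|\varphi|\le1$ on $[0,1]$.

Below we use the Chernoff bound $\mu_\pm(|\theta-p_\pm|>r)\le2e^{-dr^2/(3p_\pm)}$, valid for $0<r\le p_\pm$.

**Step 4: the case $Q>D$.** Choose $l$ attaining the maximum, and let $J=[l,2l)$. Since $lE/v^2=Q>l$, the number $\zeta=v/\sqrt E$ is less than one.

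Put $\theta_0=1/(16l)$. For $\theta\in[0,2\theta_0]$ and $k\in J$, we have $(1-2\theta)^{k-1}\ge1-4l\theta\ge\frac12$. Hence $-\varphi'(\theta)\ge l\sqrt E$ on this interval.

Take $p_\pm=\theta_0(1\mp\zeta/2)$, and let $I_\pm$ have center $p_\pm$ and radius $\theta_0\zeta/4$. With $\beta=-\varphi(\theta_0)$, the margin is at least $l\sqrt E\,\theta_0\zeta/4=v/64$. Since $\theta_0\zeta^2=1/(16Q)$,

$$\mathsf K\le2\theta_0\zeta^2=\frac1{8Q},\qquad\mu_\pm(\theta\notin I_\pm)\le2e^{-d/(1152Q)}\le\epsilon.$$

**Step 5: the case $Q=D\ge2$.** Let $J=[D,\infty)$, so that $E>v^2/4$. Take

$$p_+=0,\qquad I_+=\{0\},\qquad p_-=\frac1{4D},\qquad I_-=\Big[\frac1{8D},\frac3{8D}\Big].$$

We have $\varphi(0)=\sqrt E$, whereas $\varphi\le e^{-1/4}\sqrt E\le0.8\sqrt E$ on $I_-$. With $\beta=-0.9\sqrt E$, the margin is at least $0.1\sqrt E\ge v/20$. Finally,

$$\mathsf K=-\ln(1-p_-)\le\frac1{2Q},\qquad\mu_-(\theta\notin I_-)\le2e^{-d/(48Q)}\le\epsilon.$$

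In both cases, Step 1 completes the proof. □

### A.5. Proof of Corollary 2.11

**Proof.** With $\mathbf w^*$ as in Appendix A.2, the polynomial $h=(2/v)\langle\mathbf w^*,\psi(\cdot)\rangle$ is admissible and satisfies $y\,h(\mathbf x)\ge1$ almost surely. Apply Theorem 2.4 with $\eta=\epsilon$. The expected error of the network is at most $\epsilon$, so some realization has error at most $\epsilon$.

By Remark 2.3, $M=O(v^{-q})$, and the condition on $d$ gives $\Lambda=O(\ln d)$. This bounds $S_{\rm ter}$. The version with integer weights, multiplied by $\Delta$, bounds $S_\Delta$.

For $q=2$, the lower bound is Theorem 2.10(a). For $q=4$, apply Theorem 2.10(b) with $64v$ in place of $v$. The corresponding $D$ and $M$ are of order $v^{-4}$, and $M>4$ when $v$ is small enough. □
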